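# The Cost of Sampling from the Forward-Backward Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward (FB) envelope smooths a log-concave density $e^{-f-g}$ without moving its MAP estimator, but the smoothed density need not be log-concave. We determine how much harder it can be to sample. If $0\preceq\nabla^2f\preceq B$ and the envelope parameter satisfies $\gamma\|B\|\le1/2$, the answer is the factor $\Lambda=\det(I-\gamma B)^{-1/2}$. For a target supported in a ball of radius $R$, the Poincaré constant is $O(\Lambda(R^2+\gamma))$, and this is sharp for every $B$ up to a factor $\sqrt{1+\log\Lambda}$. For $B=LI$, the Langevin algorithm started around the MAP estimator can need $\Omega(\Lambda)$ iterations, even when the smoothed density is close to the target in total variation. Up to polynomial factors, every algorithm needs $\Lambda^{1-o(1)}$ queries in the worst case. The threshold for polynomial cost is therefore $\gamma L\asymp(\log d)/d$.

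## 1 Introduction

Bayesian inference in high dimension usually requires samples from a distribution $\mathfrak p\propto e^{-F}$ on $\mathbb R^d$. For smooth $F$, a standard tool is the unadjusted Langevin algorithm (ULA), which discretizes
$$dX_t=-\nabla F(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$
The relaxation time of (1) is the Poincaré constant of $\mathfrak p$. A bound on this constant yields a bound on the number of ULA iterations [3].

Constraints and sparsity priors lead to potentials $F=f+g$ in which both terms are convex but only $f$ is smooth. MYULA [5, 9] replaces $g$ by its Moreau-Yosida (MY) envelope with a parameter $\gamma$. The resulting proxy is log-concave, and analyses of MYULA, including recent ones [18], use this fact. However, its mode generally differs from the maximum a posteriori (MAP) estimator of $\mathfrak p$.

The FB envelope [15, 16] has the same minimizers as $F$. Atchadé [1] used it to approximate sparse posteriors. Eftekhari, Vargas and Zygalakis [11] proposed running ULA on it (FBULA) because it keeps the MAP estimator, and Ghaderi et al. [12] gave further non-asymptotic bounds. The envelope is convex when $f$ is quadratic [15], but not in general. The analysis in [11] uses only convexity over long distances, and its contraction rate carries a factor $e^{-cR^2/\gamma}$, where $R$ is the radius of the support. The experiments there show no slowdown, but all of them have quadratic $f$.

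This leaves a question that does not seem to have been asked. *Can the FB envelope turn an easy sampling problem into a hard one, and if so, by how much?*

Unimodal densities can have entropic barriers [4], and sampling can be hard when optimization is easy [17]. Exponential query lower bounds for smooth potentials are proved by hiding a region of large mass [6, 13], an idea that we also use. These results do not answer the question, because here the potential must be the envelope of a convex function.

**Contributions.** We show that one determinant, $\Lambda$, governs the answer.

- The relaxation time is at most $C\Lambda(R^2+\gamma)$, with no other dependence on the dimension, on $g$, or on the third derivative of $f$. Unlike $e^{cR^2/\gamma}$, the factor $\Lambda$ tends to $1$ as $\gamma\to0$. The bound is sharp up to $\sqrt{1+\log\Lambda}$.
- There are targets for which both proxies are accurate and MYULA needs polynomially many iterations, whereas FBULA needs $c(1-\gamma L)^{-d/2}$.
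- No other algorithm for sampling the FB proxy has a better exponential rate in the worst case. Exponential hardness persists when $f$ has bounded condition number.

**Organization.** Section 2 fixes the setting, and Section 3 treats convex envelopes as a benchmark. Sections 4 and 5 state the results on the Poincaré constant and on algorithms. Section 6 proves the upper bound, and Section 7 gives examples. The remaining proofs are in the appendices.

## 2 Statement of the Problem

We write $|x|$ for the Euclidean norm, $|x|_Q^2=\langle x,Qx\rangle$, and $\mathbb B_k(R)$ for the centered ball of radius $R$ in $\mathbb R^k$. The projection onto a closed convex set $\mathcal C$ is $P_{\mathcal C}$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 2.1.** The target is $\mathfrak p\propto e^{-F}$ with $F=f+g$, where:

1. $g=\bar g+1_K$. Here $\bar g$ is finite and convex, $K$ is a convex body contained in a ball of radius $R$, and $1_K$ equals $0$ on $K$ and $\infty$ elsewhere.
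2. $f\in C^2(\mathbb R^d)$, and $0\preceq A\preceq\nabla^2f(x)\preceq B$ for all $x$ and two fixed matrices $A,B$.
3. With $L=\|B\|$, the envelope parameter satisfies $0<\gamma L\le1/2$.

The theory in [11] modifies $f$ outside $K$ and restricts $\gamma$ further, in terms of third derivatives. We do neither, and our examples are not claimed to satisfy that restriction. Our range includes the value $\gamma=1/(5L)$ used in the imaging experiment of [11].

For a convex function $u$, let $u_\gamma(x)=\min_z\{u(z)+|z-x|^2/(2\gamma)\}$. The two envelopes of interest are
$$F^{\rm MY}_\gamma=f+g_\gamma,\qquad F^{\rm FB}_\gamma(x)=f(x)-\tfrac\gamma2|\nabla f(x)|^2+g_\gamma(x-\gamma\nabla f(x)).$$
Their Gibbs distributions are $\mathfrak p^{\rm MY}_\gamma$ and $\mathfrak p^{\rm FB}_\gamma$.

Put $\psi=|\cdot|^2/(2\gamma)-f$ and $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$. It is known [14, 16] that
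$$F^{\rm FB}_\gamma(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+g(z)+\frac{|z-x|^2}{2\gamma}\Big\}=\min_z\{F(z)+D_\psi(z,x)\}. \tag{2}$$
The minimizer is $T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$, and
$$\nabla F^{\rm FB}_\gamma(x)=\nabla^2\psi(x)\,(x-T(x)). \tag{3}$$
In particular, every critical point of $F^{\rm FB}_\gamma$ minimizes $F$. Since $\nabla^2\psi\succeq I/(2\gamma)$, we also have
$$F_{2\gamma}\le F^{\rm FB}_\gamma\le F. \tag{4}$$

**Definition 2.2 (Poincaré constant).** For a potential $V$, let $C_P(V)$ be the least constant such that $\operatorname{Var}(\phi)\le C_P(V)\,\mathbb E|\nabla\phi|^2$ for all smooth Lipschitz $\phi$, under the distribution proportional to $e^{-V}$.

Let $m\ge0$ be the smallest eigenvalue of $A$. Our results involve
$$\sigma^2=\min(R^2,1/m)+\gamma,\qquad \Lambda=\Big(\frac{\det(I-\gamma A)}{\det(I-\gamma B)}\Big)^{1/2}.$$
Differentiating $\log\det$ along the segment from $A$ to $B$ gives
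$$\tfrac\gamma2\operatorname{tr}(B-A)\le\log\Lambda\le\gamma\operatorname{tr}(B-A). \tag{5}$$

## 3 Convex Envelopes as a Benchmark

For a fixed vector $v$, define
$$F^v_\gamma(x)=f(x)-\tfrac\gamma2|v|^2+g_\gamma(x-\gamma v).$$
This is the proximal augmented Lagrangian of [7], and $v=0$ gives $F^{\rm MY}_\gamma$. The following facts are consequences of standard results.

**Proposition 3.1 (Convex envelopes).** *Under Assumption 2.1, the functions $F_\gamma$ and $F_\gamma^v$ are convex, and their Poincaré constants are at most $C\sigma^2$. If $x^*$ minimizes $F$ and $v=\nabla f(x^*)$, then $F^v_\gamma$ and $F$ have the same minimizers.*

Thus, once the MAP estimator has been computed, it can be kept without losing the bound $C\sigma^2$. The loss found below comes from letting $v=\nabla f(x)$ vary with $x$.

## 4 Poincaré Constant of the Forward-Backward Envelope

**Theorem 4.1 (Upper bound).** *Under Assumption 2.1,*
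$$C_P(F^{\rm FB}_\gamma)\le C\Lambda\sigma^2.$$

For quadratic $f$ we can take $A=B$, so that $\Lambda=1$, as convexity of the envelope suggests. By (5), the benchmark is matched up to a constant whenever $\gamma\operatorname{tr}(B-A)\le1$. The theorem is not a bounded-perturbation estimate, since $F_\gamma-F^{\rm FB}_\gamma$ is in general unbounded.

**Theorem 4.2 (Sharpness).** *Let $d\ge2$ and $A=0$. For every $B\succeq 0$ and $\gamma$ with $0<\gamma\|B\|\le1/2$, there is a target satisfying Assumption 2.1, with $f\in C^\infty$ and $g=1_K$, such that*
$$C_P(F^{\rm FB}_\gamma)\ge\frac{c\,\Lambda\sigma^2}{\sqrt{1+\log\Lambda}}.$$

Informally, the determinant arises as follows. Where $K$ is thin, the FB proxy is nearly Gaussian in the directions normal to $K$, with precision $\gamma^{-1}I-\nabla^2f$. Integrating out these directions gives each part of $K$ a weight of about $\det(I-\gamma\nabla^2f)^{-1/2}$. This weight can vary by a factor $\Lambda$ even where $F$ is constant.

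## 5 Iteration and Query Complexity

ULA for a potential $V$ is the recursion
$$x_{j+1}=x_j-h_j\nabla V(x_j)+\sqrt{2h_j}\,\zeta_{j+1},$$
where the $\zeta_j$ are independent standard Gaussian vectors. FBULA and MYULA correspond to $V=F^{\rm FB}_\gamma$ and $V=F^{\rm MY}_\gamma$. *Averaged* ULA uses a constant step $h$ and stops at a uniform time in $[0,Nh]$, shortening the last step accordingly. Let $\bar{\mathfrak q}_N$ be its output law.

We recall [3, Corollary 5]. Suppose that $\nabla V$ is $\lambda$-Lipschitz, and that the Kullback-Leibler divergence of the initial law from $\mu\propto e^{-V}$ is at most $\mathcal K$. For $N\ge9\mathcal K/d$ and $h=\sqrt{\mathcal K}/(2\lambda\sqrt{dN})$,
$$\mathrm{TV}(\bar{\mathfrak q}_N,\mu)^2\le32\,C_P(V)\,\lambda\sqrt{d\mathcal K/N}. \tag{6}$$
The standing assumption $V\in C^2$ in [3] is removed by mollification. Combining (6) with Theorem 4.1 gives the following.

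**Corollary 5.1 (Iteration complexity of FBULA).** *Suppose that Assumption 2.1 holds and that $\lambda,\mathcal K$ are as above for $V=F^{\rm FB}_\gamma$. Then $\mathrm{TV}(\bar{\mathfrak q}_N,\mathfrak p^{\rm FB}_\gamma)\le\varepsilon$ once*
$$N\ge\max\{9\mathcal K/d,\ C\Lambda^2\sigma^4\lambda^2d\,\mathcal K\,\varepsilon^{-4}\}.$$

One might hope that $\Lambda$ matters only when the proxy is inaccurate or the chain starts far from the mode. The next result rules this out.

**Theorem 5.2 (FBULA can be trapped at the MAP estimator).** *Let $d\ge C$, $1/d\le\gamma L\le1/2$, $A=0$ and $B=LI$, so that $\Lambda=(1-\gamma L)^{-d/2}$. There is a target satisfying Assumption 2.1, with $f\in C^\infty$, a unique MAP estimator $x^*$, and $R\le d^C\sqrt\gamma$, for which the following hold.*

1. *Both $\mathfrak p^{\rm FB}_\gamma$ and $\mathfrak p^{\rm MY}_\gamma$ are within $C/d^2$ of $\mathfrak p$ in total variation, and $\nabla F^{\rm FB}_\gamma$ is $d^C/\gamma$-Lipschitz.*
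2. *From $x_0\sim\mathcal N(x^*,\gamma I)$, averaged MYULA comes within $C/d^2$ of $\mathfrak p$ in $d^C$ iterations.*
3. *There is a set $G$ with $\mathfrak p(G)\le1/\Lambda$ such that FBULA, from the same initial law and with any deterministic steps $h_j\in(0,\gamma]$, satisfies*
$$\mathbb P(x_0,\dots,x_N\in G)\ge1-C(N+1)/\Lambda\qquad\text{for all }N.$$

We now allow any randomized algorithm. It knows $g$ and $\gamma$, and each query returns $f$ and all its derivatives at a chosen point. In particular, one query determines $F^{\rm FB}_\gamma$ and its gradient there.

**Theorem 5.3 (Query complexity).** *Let $d\ge C$, $B=LI$ and $0<\gamma L\le1/2$. Consider the targets satisfying Assumption 2.1 with $f\in C^\infty$, $g=1_K$, a MAP estimator at the origin, and $\mathbb B_d(\sqrt\gamma/d)\subset K\subset\mathbb B_d(2d^5\sqrt\gamma)$. Suppose that, on each of them, an algorithm makes at most $N$ queries and outputs a point whose law is within $1/2$ of $\mathfrak p^{\rm FB}_\gamma$ in total variation.*

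1. *If $A=0$, then $N+1\ge c\,d^{-7}\Lambda^{1-1/\log d}$.*
2. *If $A=(L/400)I$, then $N+1\ge c\,d^{-1}e^{c\gamma Ld}$.*

The exponent in part 1 is matched by a reduction to log-concave sampling.

**Proposition 5.4 (Rejection sampling).** *Under Assumption 2.1, the function*
$$F_-(x)=\min_z\{F(z)+\tfrac12|z-x|^2_{\gamma^{-1}I-B}\}$$
*is convex, and it satisfies $F_-\le F^{\rm FB}_\gamma$ and $\int e^{-F_-}\le\Lambda\int e^{-F^{\rm FB}_\gamma}$. Hence rejection sampling from $e^{-F_-}$ gives an exact sample of $\mathfrak p^{\rm FB}_\gamma$ after at most $\Lambda$ proposals on average.*

For $A=0$ and $B=LI$, the factor $\Lambda$ is polynomial in $d$ exactly when $\gamma L=O((\log d)/d)$. In that range, Corollary 5.1 is polynomial in its parameters. Outside it, Theorems 5.2 and 5.3 exclude a polynomial guarantee. We have not determined whether the worst-case dependence of FBULA itself is $\Lambda$, $\Lambda^2$, or in between.

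## 6 Proof of Theorem 4.1 (Upper Bound)

We prove a comparison that holds for general Bregman envelopes.

**Proposition 6.1 (Comparison with the Moreau envelope).** *Let $F$ be proper, closed and convex with bounded domain. Let $\psi\in C^2$ satisfy $I-\Theta\preceq\nabla^2\psi\preceq I$, where $0\preceq\Theta\preceq I/2$. Put*
$$U(x)=\min_z\{F(z)+D_\psi(z,x)\},\qquad M=F_1,\qquad\Lambda=\det(I-\Theta)^{-1/2}.$$
*Then $U\le M$, $\int e^{-U}\le\Lambda\int e^{-M}$, and*
$$C_P(U)\le\Lambda\big(\sqrt{C_P(M)}+\sqrt2\big)^2.$$

The proof is a continuous version of the path comparison method [8]. We move each point part of the way towards its forward-backward image. Along the path, $U$ stays below its initial value and volumes shrink by at most $\Lambda$. At the endpoint, $M$ too lies below that initial value. We first need a matrix inequality.

**Lemma 6.2.** *Let $0\preceq E\preceq\Theta\preceq I/2$. Let $N$ be symmetric, commute with $\Theta$, and satisfy $a\Theta\preceq N\preceq2a\Theta$ for some $a>0$. Then*
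$$\langle(I-E)w,Nw\rangle\ge\tfrac14|w|_N^2\qquad\text{for all }w.$$

*Proof.* By the Cauchy-Schwarz inequality,
$$\langle Ew,Nw\rangle^2\le|w|_\Theta^2\,|Nw|_\Theta^2\le a^{-1}\|\Theta N\|\,|w|_N^4\le\tfrac12|w|_N^4.$$
It remains to note that $1-1/\sqrt2\ge1/4$. ∎

*Proof of Proposition 6.1.* The Hessian bounds give
$$\tfrac12|x-z|_{I-\Theta}^2\le D_\psi(z,x)\le\tfrac12|x-z|^2, \tag{7}$$
so $U\le M$. The minimizer defining $U(x)$ is $T(x)=P(\nabla\psi(x))$, where $P=\nabla(F+\psi)^*$ is the Lipschitz gradient of a convex function. For $t\in[0,1]$, set
$$H=-\tfrac12\log(I-\Theta),\qquad N_t=e^{tH}-I,$$
$$\Phi_t(x)=T(x)+e^{-tH}(x-T(x))=e^{-tH}\big(x+N_tT(x)\big).$$
For $\vartheta\in[0,1/2]$ we have
$$\vartheta/2\le-\tfrac12\log(1-\vartheta)\le\vartheta,\qquad t\vartheta/2\le(1-\vartheta)^{-t/2}-1\le t\vartheta.$$
Therefore Lemma 6.2 applies to $H$, and to $N_t$ for $t>0$.

*Step 1: $\Phi_t$ is injective.* Suppose that $\Phi_t(x)=\Phi_t(x')$, and put $w=T(x)-T(x')$. Then $x-x'=-N_tw$. Averaging the Hessian along the segment gives $\nabla\psi(x)-\nabla\psi(x')=(I-E)(x-x')$ with $0\preceq E\preceq\Theta$. Since $P$ is monotone,
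$$0\le\langle w,(I-E)(x-x')\rangle=-\langle(I-E)w,N_tw\rangle\le-\tfrac14|w|_{N_t}^2.$$
Hence $N_tw=0$ and $x=x'$.

*Step 2: volumes.* The map $\nabla\psi$ is bi-Lipschitz. Thus, for almost every $x$, the map $P$ has a symmetric derivative $S\succeq0$ at $\nabla\psi(x)$. Write $\nabla^2\psi(x)=I-E$. Since $e^{\operatorname{tr}H}=\Lambda$,
$$\det D\Phi_t=\Lambda^{-t}\det\big(I+N_tS(I-E)\big)=\Lambda^{-t}\det(I+W),$$
where $W=S^{1/2}(I-E)N_tS^{1/2}$. Lemma 6.2 gives $\langle Ww,w\rangle\ge0$ for all $w$. All singular values of $I+W$ are then at least one, so $|\det D\Phi_t|\ge1/\Lambda$. The area formula for injective Lipschitz maps yields
$$\int\chi(\Phi_t(x))\,dx\le\Lambda\int\chi(x)\,dx\qquad\text{for Borel }\chi\ge0. \tag{8}$$

*Step 3: descent.* Fix $x$, and let
$$z=T(x),\qquad w_t=e^{-tH}(x-z),\qquad\Delta(t)=D_\psi(z,x)-D_\psi(z,z+w_t).$$
Lemma 6.2 and $\|H\|\le1/2$ give
$$\Delta'(t)=\langle\nabla^2\psi(z+w_t)w_t,Hw_t\rangle\ge\tfrac14|w_t|_H^2\ge\tfrac12|\dot w_t|^2. \tag{9}$$
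Using $z$ as a competitor in the definitions of $U$ and $M$, together with (7), we obtain
$$U(\Phi_t(x))\le U(x)-\Delta(t),\qquad M(\Phi_1(x))\le F(z)+\tfrac12|x-z|_{I-\Theta}^2\le U(x). \tag{10}$$
The second inequality and (8) prove that $\int e^{-U}\le\Lambda\int e^{-M}$.

*Step 4: variances.* By (9), $\int_0^1|\dot w_t|^2e^{-\Delta(t)}dt\le2$. The Cauchy-Schwarz inequality and (10) then give
$$|\phi(x)-\phi(\Phi_1(x))|^2e^{-U(x)}\le2\int_0^1|\nabla\phi(\Phi_t(x))|^2e^{-U(\Phi_t(x))}\,dt.$$
Let $\mathcal E=\int|\nabla\phi|^2e^{-U}$. Integrating in $x$ and using (8),
$$\int|\phi-\phi\circ\Phi_1|^2e^{-U}\le2\Lambda\mathcal E.$$
Next, let $\bar\phi$ be the mean of $\phi$ under the distribution proportional to $e^{-M}$. By (10), (8) and $U\le M$,
$$\int|\phi\circ\Phi_1-\bar\phi|^2e^{-U}\le\Lambda\int|\phi-\bar\phi|^2e^{-M}\le\Lambda\,C_P(M)\,\mathcal E.$$
The triangle inequality in $L^2(e^{-U})$ completes the proof. ∎

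*Proof of Theorem 4.1.* Change variables to $\tilde x=Q^{1/2}x$, where $Q=\gamma^{-1}I-A$ has eigenvalues in $[1/(2\gamma),1/\gamma]$. By (2), Proposition 6.1 applies with $\Theta=Q^{-1/2}(B-A)Q^{-1/2}$, because $B-A\preceq Q/2$. The two definitions of $\Lambda$ agree.

In the new variables, $F$ is $\gamma m$-strongly convex and its domain lies in a ball of radius $R/\sqrt\gamma$. The proof of Proposition 3.1 for the Moreau envelope uses only these two properties, so $C_P(M)\le C\sigma^2/\gamma$. Returning to the original variables multiplies the Poincaré constant by at most $2\gamma$. ∎

*Proof of Proposition 5.4.* In the same variables, $F_-$ is the envelope for $\psi=\frac12|\cdot|_{I-\Theta}^2$. It is convex, and (7) gives $F_-\le F^{\rm FB}_\gamma\le M$. Proposition 6.1 gives $\int e^{-F_-}\le\Lambda\int e^{-M}$. ∎

## 7 Examples

**Gaussian likelihoods.** The truncated Gaussian and tomography experiments of [11] have $\Lambda=1$, so they cannot show the effect studied here. The tomography parameters are $d=128^2$ and $\gamma L=1/5$. Over all convex $f$ with the same $L$, the worst-case factor would be $(5/4)^{8192}>10^{790}$.

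**Logistic regression.** For $f(x)=\frac m2|x|^2+\sum_i\log(1+e^{-\langle a_i,x\rangle})$, take $A=mI$ and $B=mI+\frac14\sum_ia_ia_i^\top$. Theorem 4.1 and (5) give
$$C_P(F^{\rm FB}_\gamma)\le\frac Cm\exp\Big(\frac\gamma4\sum_i|a_i|^2\Big),$$
for every $g$ in Assumption 2.1 and in every dimension. Our lower bounds are worst-case statements and do not assert that this particular model is hard.

## Appendix A: Proof of Proposition 3.1

Let $V$ be $F_\gamma$ or $F^v_\gamma$. It is convex with Lipschitz gradient. If $m>0$, it is $(1/m+\gamma)^{-1}$-strongly convex, so $C_P(V)\le1/m+\gamma$ by the Bakry-Émery criterion [2].

Moreover, $\nabla V(x)$ is the sum of a monotone map and $(x-p(x))/\gamma$, where $p(x)\in K$. Hence
$$\langle x-y,\nabla V(x)-\nabla V(y)\rangle\ge|x-y|^2/(2\gamma)\qquad\text{if }|x-y|\ge4R.$$
For a convex potential with this property, [10, Corollary 2 and Remark 5] shows that the Langevin semigroup satisfies
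$$\mathrm W_1(\delta_xP_t,\delta_yP_t)\le2e^{-t/\tau}|x-y|,\qquad\tau=C(R^2+\gamma).$$
Thus $\operatorname{Var}(P_t\phi)=O(e^{-2t/\tau})$ for every Lipschitz $\phi$. These functions are dense in $L^2$, so the spectral theorem gives $C_P(V)\le\tau$.

Finally, $F^v_\gamma=(f-\langle v,\cdot\rangle)+(g+\langle v,\cdot\rangle)_\gamma$. For $v=\nabla f(x^*)$, both $f-\langle v,\cdot\rangle$ and $g+\langle v,\cdot\rangle$ are minimized at $x^*$. Since Moreau envelopes preserve minimizers, the minimizers of $F$ and of $F^v_\gamma$ are exactly the common minimizers of these two functions. ∎

## Appendix B: Proof of Theorem 4.2

From now on we rescale so that $\gamma=1$, and write $\theta=L\le1/2$, $b=1-\theta$ and $U=F^{\rm FB}_1$.

All our examples use one construction. Let $\eta$ be a product of even one-dimensional smooth bump densities, supported in $\mathbb B_d(\epsilon)$, with $\int|\nabla\eta|\le Cd^{3/2}/\epsilon$. For a closed convex set $\mathcal C$, put
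$$\varphi_{\mathcal C}=\eta*\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2.$$
This function is smooth and nonnegative, and $0\preceq\nabla^2\varphi_{\mathcal C}\preceq I$. Before convolution its gradient is $x-P_{\mathcal C}x$. Convolution changes the value by at most $\epsilon^2/2$ and the gradient by at most $\epsilon$. Expanding a square therefore gives
$$\Big|\varphi_{\mathcal C}(x)+\langle\nabla\varphi_{\mathcal C}(x),z-x\rangle-\tfrac12|z-P_{\mathcal C}x|^2+\tfrac12|z-x|^2\Big|\le\tfrac{\epsilon^2}2+\epsilon|z-x|. \tag{B.1}$$

To prove the theorem, choose coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $B=\operatorname{diag}(\theta,B')$. Let $\rho^2=8(1+\log\Lambda)$, $\ell\ge1$ and $\epsilon=1/\ell$. Set
$$K=[-\ell,\ell]\times\mathbb B_{d-1}(1/\ell),\qquad\mathcal C=\Big\{\frac{|s|}{\sqrt\theta\,\ell}+\frac{|y|}\rho\le1\Big\},\qquad f(x)=\varphi_{\mathcal C}(B^{1/2}x).$$
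We may take $R=2\ell$. By (2) and (B.1),
$$U(x)=\min_{z\in K}\Big\{\tfrac12|z-x|_{I-B}^2+\tfrac12\big|B^{1/2}z-P_{\mathcal C}B^{1/2}x\big|^2+O(\epsilon^2+\epsilon|z-x|)\Big\}.$$

Fix $|\xi|<1$ and let $\ell\to\infty$. The set $K-(\ell\xi,0)$ converges locally to the $s$-axis. The set $\mathcal C-(\sqrt\theta\ell\xi,0)$ converges locally to the cylinder of radius $\rho(1-|\xi|)$, and the projections converge with it. The objective above is uniformly coercive, so
$$U(\ell\xi,y)\to\tfrac12|y|_{I-B'}^2+\tfrac12\min\{|y|_{B'},\rho(1-|\xi|)\}^2.$$
By (4), $U\ge\frac14\operatorname{dist}(\cdot,K)^2$. This gives an integrable majorant for $e^{-U(\ell\xi,y)}$, and shows that $U(\ell\xi,y)\to\infty$ when $|\xi|>1$. The density of $s/\ell$ thus converges in $L^1$ to a multiple of
$$w(\xi)=\mathbb E\exp\big(-\tfrac12\min\{|Y|_{B'},\rho(1-|\xi|)\}^2\big),\qquad|\xi|<1,$$
where $Y\sim\mathcal N(0,(I-B')^{-1})$.

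If $1-|\xi|\le1/\rho$, then $w(\xi)\ge e^{-1/2}$. If $|\xi|\le1/2$, then
$$w(\xi)\le\det(I-B')^{1/2}+e^{-\rho^2/8}\le2/\Lambda.$$
Test the Poincaré inequality with the odd function $\phi=\max\{-1,\min\{1,2s/\ell\}\}$, which is allowed by approximation. We obtain
$$\liminf_{\ell\to\infty}\frac{C_P(U)}{\ell^2}\ge\frac{2e^{-1/2}/\rho}{8/\Lambda}.$$
Any sufficiently large $\ell$ proves the theorem. ∎

## Appendix C: Proof of Theorem 5.2

Here and in Appendix E we use the elementary inequality
$$(r-\delta)_+^2\ge(1-1/d)r^2-d\delta^2,\qquad r,\delta\ge0. \tag{C.1}$$

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and $r=|y|$. Let $\beta=\arcsin(1/d)$, $\epsilon=d^{-4}$, $\alpha=d^{-12}$ and $\ell=d^{15}$. Define
$$\mathcal C=\{r\cos\beta\le s\sin\beta\},\qquad f=\theta\varphi_{\mathcal C},$$
$$K=\{1\le s\le1+\ell,\ r\le\alpha(s-1)\},\qquad\bar g=(s-1)/\ell.$$
The set $K$ is at distance at least $1/d$ from the complement of $\mathcal C$. Hence $f=0$ on $K$ and $F=g$. The unique minimizer is the tip $x^*=(1,0)$.

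*Part 1.* Either envelope $V$ satisfies $g_2\le V\le g$. Its Gibbs distribution is therefore within $1-\int e^{-g}/\int e^{-g_2}$ of $\mathfrak p$ in total variation. On $K$ we have $g_2\ge g-\ell^{-2}$, and off $K$ we have $g_2\ge\frac14\operatorname{dist}(\cdot,K)^2$. Since $K$ contains a ball of radius $d^3/3$,
$$\operatorname{vol}(K+\mathbb B_d(t))\le e^{3t/d^2}\operatorname{vol}K.$$
Consequently,
$$\int_{K^c}e^{-g_2}\le\operatorname{vol}K\int_0^\infty(e^{3t/d^2}-1)\tfrac t2e^{-t^2/4}dt\le Cd^{-2}\operatorname{vol}K.$$
As $\int e^{-g}\ge e^{-1}\operatorname{vol}K$, both distances are at most $C/d^2$.

For smoothness, let $f^\circ=\frac\theta2\operatorname{dist}(\cdot,\mathcal C)^2$. It is homogeneous of degree two, so $\nabla^2f^\circ(x)x=\nabla f^\circ(x)$ almost everywhere. Hence
$$\nabla^2f(x)x=\nabla f(x)+\int\nabla^2f^\circ(x-w)\,w\,\eta(w)\,dw.$$
Since $\nabla^2f^\circ$ is bounded and $\int|\nabla\eta|\le d^C$, both this map and $\nabla^2f$ are $d^C$-Lipschitz. The map $T$ is $1$-Lipschitz and bounded by $d^C$. The claim follows from (3).

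*Part 2.* The gradient of $F^{\rm MY}_1$ is $2$-Lipschitz. Also $F^{\rm MY}_1(x)\le|x-x^*|^2$ and $\int e^{-F^{\rm MY}_1}\le C\operatorname{vol}K$, so the initial divergence is at most $d^C$. Apply Proposition 3.1, (6) and part 1.

*Part 3.* Put $u=r\cos\beta-s\sin\beta$, $a=\theta/d^2$, and
$$G=\{1/d\le r\le d,\ u\ge1/d\}.$$
On $G$ we have $s\le d^2$, so $\mathfrak p(G)\le e(d^2/\ell)^d\le1/\Lambda$. The following lemma is proved in Appendix D.

**Lemma C.1 (Drift in the trap).** *There is a universal $C_1\ge1$ such that, for $x\in G$ and $h\in(0,1]$,*
$$|\nabla_yU(x)-by|\le C/d,\qquad s-h\,\partial_sU(x)-C_1\le(1-ha)(s-C_1)_+.$$

Using the noise of FBULA, define two independent processes by
$$Y_0=y_0,\qquad Y_{j+1}=(1-h_jb)Y_j+\sqrt{2h_j}\,\zeta^y_{j+1},$$
$$S_0=(s_0-1)_+,\qquad S_{j+1}=\big((1-h_ja)S_j+\sqrt{2h_j}\,\zeta^s_{j+1}\big)_+.$$
Let $J$ be the first index with $x_J\notin G$. Lemma C.1 and induction give $|y_j-Y_j|\le C/d$ and $s_j\le C_1+S_j$ for $j\le J$. Thus $J=j$ implies
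$$|Y_j|>d-1\qquad\text{or}\qquad S_j\tan\beta\ge|Y_j|-C/d. \tag{C.2}$$

Define $v_0=w_0=1$ and
$$v_{j+1}=(1-h_jb)^2v_j+2h_j,\qquad w_{j+1}=(1-h_ja)^2w_j+2h_j.$$
Then $Y_j\sim\mathcal N(0,v_jI)$. Unrolling its recursion shows that $S_j$ is the largest partial sum, taken backwards in time, of independent centered Gaussians with total variance $w_j$. Doob's inequality gives $\mathbb P(S_j\ge t)\le e^{-t^2/(2w_j)}$ for $t\ge0$.

We have $2hb\ge1-(1-hb)^2$ and $2ha(1-a/2)\le1-(1-ha)^2$. Since $a\le b$, induction yields
$$1-bv_j\le(1-b)\prod_{i<j}(1-h_ib)^2\le(1-a)\prod_{i<j}(1-h_ia)^2\le1-a(1-a/2)w_j.$$
It follows that
$$v_j\ge1,\qquad w_j\tan^2\beta\le\frac{b\,v_j}{\theta(1-2/d^2)}.$$
Let $Z$ be standard Gaussian in $\mathbb R^{d-1}$. By independence and (C.1), the second event in (C.2) has probability at most
$$\mathbb E\exp\Big(-\frac{\theta(1-2/d^2)}{2b}(|Z|-C/d)_+^2\Big)\le C\Big(1+\frac\theta b\Big(1-\frac2d\Big)\Big)^{-(d-1)/2}\le\frac C\Lambda.$$

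Another induction gives $v_j\le2/b\le4$, so the first event has probability at most $Ce^{-cd^2}\le C/\Lambda$. Summing over $j\le N$ completes the proof. ∎

## Appendix D: Proof of Lemma C.1

Let $\tau=s\cos\beta+r\sin\beta$ and $\omega=(\cos\beta,\ y\sin\beta/r)$. The $\epsilon$-ball around $x\in G$ avoids both $\mathcal C$ and the axis. On that ball, $\operatorname{dist}(\cdot,\mathcal C)^2=|\cdot|^2-\tau_+^2$. Hence $\psi^\circ=\frac12|\cdot|^2-f^\circ$ satisfies, almost everywhere there,
$$\nabla\psi^\circ=bx+\theta\tau_+\omega,\qquad\nabla^2\psi^\circ=bI+\theta\,\mathbf 1\{\tau>0\}\,\omega\omega^\top+\theta\,\frac{\tau_+\sin\beta}r\,\Pi. \tag{D.1}$$
Here $\Pi$ projects onto $\{(0,y'):y'\perp y\}$. The derivatives of $\psi$ are the $\eta$-averages of these expressions, and $T(x)=P_K(\nabla\psi(x)-e_1/\ell)$.

*Case $\tau\le-1$.* Here $\nabla\psi(x)=bx$ and $\nabla^2\psi(x)=bI$. Both $x$ and $-e_1$ lie in the polar cone of $\mathcal C$, while $K-x^*\subset\mathcal C$. Thus $T(x)=x^*$ and $\nabla U=b(x-x^*)$. Since $s<0$, both claims follow.

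*Case $\tau>-1$.* Now $-3\le s\le d^2$. Let $p=\nabla\psi(x)-e_1/\ell$, so that $|p|\le Cd^2$. Let $z=P_Kp$, and let $z^0=(\max\{1,p_s\},0)$ be the projection of $p$ onto the axis of $K$. Then
$$|z-z^0|^2\le|p-z^0|^2-|p-z|^2\le|p-(z_s,0)|^2-|p-z|^2\le2|p||z_y|.$$
Since $|z_y|\le\alpha|z-x^*|\le\alpha|p-x^*|$, the right side is at most $Cd^{-8}$. Hence
$$x-T(x)=(q,y)+O(d^{-4}),\qquad q=s-\max\{1,\ bs+\theta\tau_+\cos\beta\}.$$
If $s<2$, then $|q|\le C$. If $s\ge2$, the identity $s=\tau\cos\beta-u\sin\beta$ gives $q=-\theta u\sin\beta\in[-1,0]$.

Apply the Hessian (D.1), evaluated at a point $x'$ within $\epsilon$ of $x$, to the vector $(q,y)$. Primes denote quantities at $x'$. We have $|\Pi'(q,y)|\le\epsilon$, and $\tau'_+\sin\beta\le r'$ because $r'=\tau'\sin\beta+u'\cos\beta$. Moreover,
$$\langle\omega',(q,y)\rangle=q\cos\beta+r\sin\beta+O(\epsilon)=O(1).$$
The $y$-component of $\omega'$ has norm $1/d$. Averaging and using (3), we get $\nabla_yU=by+O(1/d)$ and $\partial_sU=O(1)$. This proves the first claim, and also the second when $s<2$.

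When $s\ge2$, we have $\tau'>0$ throughout the ball. Therefore
$$\begin{aligned}\partial_sU&=bq+\theta\cos\beta\,(q\cos\beta+r\sin\beta)+O(d^{-4})\\&=as+\theta^2u\sin^3\beta+O(d^{-4})\ \ge\ a(s-1),\end{aligned}$$
where the last step uses $a\ge d^{-3}$ and $d\ge C$. The second claim follows because $C_1\ge1$. ∎

## Appendix E: Proof of Theorem 5.3

Write $x=(s,y)\in\mathbb R^k\times\mathbb R^n$, where $k+n=d$ and $k\ge2$. Let $\epsilon=1/d$ and $A=mI$. The parameters $\ell\le\ell'$, $\rho$, $\beta$ and $t$ are chosen below. For a unit vector $v\in\mathbb R^k$, set
$$K=\mathbb B_k(\ell)\times\mathbb B_n(1/d),\qquad\mathcal C_0=\mathbb B_k(\ell')\times\mathbb B_n(\rho),$$
$$\mathcal C_v=\mathcal C_0\cap\{|y|\le\beta(t-\langle v,s\rangle)\},\qquad f_v=\tfrac m2|\cdot|^2+(\theta-m)\varphi_{\mathcal C_v}.$$
Define $f_0$ in the same way from $\mathcal C_0$. Let $U_v,U_0$ be the FB envelopes, and put $Z_v=\int e^{-U_v}$ and $Z_0=\int e^{-U_0}$. With our choices of parameters, all these functions $f$ vanish at the origin, which is therefore a MAP estimator.

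*Step 1: the direction $v$ is hidden.* Put $t'=t-\rho/\beta-1$, which will be positive, and
$$E_v=\{x:\langle v,P_{\mathbb B_k(\ell')}s\rangle\ge t'\}.$$
If $x\notin E_v$, then $P_{\mathcal C_0}x'\in\mathcal C_v$ for all $x'$ within distance one of $x$. Hence $f_v=f_0$ near $x$.

For fixed $x$ and uniformly random $v$,
$$\mathbb P(x\in E_v)\le p:=\big(1-(t'/\ell')^2\big)^{(k-1)/2}.$$
Indeed, the spherical cap $\{v_1\ge\delta\}$ lies in a ball of radius $\sqrt{1-\delta^2}$, and surface area is monotone on convex sets.

Run the algorithm on $f_0$, independently of $v$. With probability at least $1-(N+1)p$, its queries and its output all avoid $E_v$. On that event, the run on $f_v$ with the same random seed is identical. If $Z_v\ge4Z_0$, the FB proxy of $f_v$ gives $E_v$ mass at least $3/4$, so a correct algorithm outputs a point of $E_v$ with probability at least $1/4$. Thus
$$Z_v\ge4Z_0\text{ for all }v\quad\Longrightarrow\quad N+1\ge1/(4p). \tag{E.1}$$

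*Step 2: a lower bound on $Z_v$.* Let
$$\Sigma_v=\{s\in\mathbb B_k(\ell):t-1\le\langle v,s\rangle\le t\}.$$
For $s\in\Sigma_v$, the point $z=(s,0)$ belongs to $K\cap\mathcal C_v$. Write $P_{\mathcal C_v}x=(s',y')$ and $D=|z-(s',y')|$. The variational inequality for the projection gives
$$D^2\le\langle y,y'\rangle\le\beta|y|\,(t-\langle v,s'\rangle)\le\beta|y|(1+D).$$
Hence $D\le1+\beta|y|$. For $|y|\le d$, using $z$ in (2) and applying (B.1) gives
$$U_v(x)\le\tfrac m2|s|^2+\tfrac12(b+2\theta\beta^2)|y|^2+2.$$
By Markov's inequality, the restriction $|y|\le d$ loses at most half of the Gaussian integral. Therefore
$$Z_v\ge c\,(2\pi)^{n/2}(b+2\theta\beta^2)^{-n/2}\int_{\Sigma_v}e^{-m|s|^2/2}ds. \tag{E.2}$$

*Step 3: an upper bound on $Z_0$.* Suppose that a function $Q\ge0$ has three properties:

- $Q(\lambda x)\ge\lambda^2Q(x)$ for $\lambda\ge1$;
- $U_0\ge Q/4$ everywhere;
- $U_0\ge(1-m)Q/2$ on $\{Q\le8d\}$.

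Then $e^{-U_0}\le e^{-(1-m)Q/2}+e^{-d}e^{-Q/8}$. Rescaling the two integrals gives
$$Z_0\le\big((1-m)^{-d/2}+(2/e)^d\big)\int e^{-Q/2}\le2e^{md}\int e^{-Q/2}. \tag{E.3}$$
Also, (C.1) gives $\int e^{-(|y|-1/d)_+^2/2}dy\le C(2\pi)^{n/2}$.

*Part 1.* Here $m=0$. We may assume that $\Lambda\ge2d^7$, since otherwise the claim is trivial. Let $k$ be the largest integer with $d^{k+5}\le b^{-(d-k)/2}$. Then $k\ge2$, and $d^k\le2^{d/2}$ gives $k\le d/\log d$. Choose
$$\ell=d^5,\quad\ell'=\ell+d,\quad\rho=d,\quad\beta=1/d,\quad t=\ell\sqrt{1-d^{-2}}.$$

Take $Q=\operatorname{dist}(\cdot,K)^2$. The first property holds because $0\in K$, and the second follows from (4). The third holds because $f_0$ vanishes near $\{Q\le8d\}$. Since $k\le\ell$, we have $\int e^{-(|s|-\ell)_+^2/2}ds\le C\operatorname{vol}\mathbb B_k(\ell)$, so (E.3) gives
$$Z_0\le C(2\pi)^{n/2}\operatorname{vol}\mathbb B_k(\ell).$$
The slab $\Sigma_v$ contains a cylinder of height one and radius $\ell/d$, so $\operatorname{vol}\Sigma_v\ge\frac12d^{-k-4}\operatorname{vol}\mathbb B_k(\ell)$. By (E.2),
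$$Z_v/Z_0\ge c\,d^{-k-4}b^{-(d-k)/2}\ge cd\ge4.$$

Next, $1-(t'/\ell')^2\le d^{-2}+4d^{-3}$, so $p\le Cd^{1-k}$. Maximality of $k$ gives $d^{k+6}\ge\Lambda^{1-k/d}/\sqrt2$. Now (E.1) yields $N+1\ge c\,d^{-7}\Lambda^{1-1/\log d}$.

*Part 2.* Here $m=\theta/400$. We may assume that $md\ge\log d$, since otherwise the claim is trivial. Choose
$$k=\lfloor d/2\rfloor,\quad\ell=\ell'=3\sqrt{d/m},\quad\rho=3\sqrt d,\quad\beta=1/2,\quad t=9\sqrt d.$$
Then $t'/\ell'\ge\frac23\sqrt m$, so $p\le e^{-cmd}$.

Take $Q=m|s|^2+(|y|-1/d)_+^2$, which has the first property. By (4),
$$U_0(x)\ge\min_{z\in K}\{\tfrac m2|z|^2+\tfrac14|z-x|^2\}\ge Q(x)/4.$$
Near $\{Q\le8d\}$ we have $f_0=\frac m2|\cdot|^2$, so on that set
$$U_0(x)=\min_{z\in K}\{\tfrac m2|z|^2+\tfrac{1-m}2|z-x|^2\}\ge(1-m)Q(x)/2.$$
With $\Gamma=(2\pi)^{n/2}(2\pi/m)^{k/2}$, inequality (E.3) gives $Z_0\le Ce^{md}\Gamma$.

Since $\ell^2-t^2\ge2k/m$, Markov's inequality gives
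$$\int_{\Sigma_v}e^{-m|s|^2/2}ds\ge\tfrac12e^{-mt^2/2}(2\pi/m)^{(k-1)/2}.$$
Also $(b+2\theta\beta^2)^{-n/2}=(1-\theta/2)^{-n/2}\ge e^{\theta d/8}=e^{50md}$, while $mt^2/2\le41md$. By (E.2),
$$Z_v/Z_0\ge c\sqrt m\,e^{8md}\ge4.$$
Hence (E.1) gives $N+1\ge\frac14e^{cmd}$, which completes the proof. ∎
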